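# Randomized Blind Synchronization for Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategy for a Markov decision process (MDP) is strongly synchronizing if its error at step $n$, the probability of not being in the most likely state, tends to $0$. We ask whether a blind player, who draws the actions independently from distributions that depend only on the step number, gains anything from randomization, and how fast the error can vanish.

We show that randomized blind strategies are strictly more powerful than pure ones. The existence of a strongly synchronizing blind strategy is undecidable, contrary to an earlier claim. We then locate the decidability frontier among polynomial rates: the existence of a blind strategy with error $O(n^{-\gamma})$ is PSPACE-complete for every $\gamma\ge 1$, and undecidable for every $0<\gamma<1$. Randomization starts to help exactly at the last decidable exponent, $\gamma=1$.

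## 1 Introduction

A *Markov decision process (MDP)* is a finite-state system in which a player chooses actions and the successor states are chosen at random. The player is *blind* if the choice of action depends only on the number of steps played so far.

Doyen, Massart and Shirmohammadi [1] view an MDP under a strategy as a sequence $X_0,X_1,\dots$ of distributions over states. They call the strategy *strongly synchronizing* if the *error* $e_n=1-\max_\ell X_n(\ell)$ tends to $0$. Their blind strategies may be randomized. If the MDP describes a large population of identical cells, a pure blind strategy applies each treatment to every cell, whereas a randomized one may apply it to a random sample.

In this paper, we ask what this ability to sample is worth. For objectives defined by sets of paths it is worth nothing, even under partial observation [5]. It is stated in [1] that pure strategies also suffice for synchronization, and that the existence of a blind synchronizing strategy is decidable. The complexity was subsequently given as PSPACE-complete [2]. An erratum [3] withdrew decidability for *weak* synchronization, where the error need only vanish along a subsequence. The result for strong synchronization was left standing, and it is recalled in [4], where the perfect-information problems are solved.

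That result is correct for pure strategies, but it fails for the randomized blind strategies of [1]. An action may be needed to free some probability mass that is stuck, while also scattering the mass that is already synchronized. A pure strategy can afford such an action only finitely often. A randomized strategy can play it with probabilities that tend to $0$ and have an infinite sum, much as in simulated annealing [10]. The cost is slow convergence, which leads us to classify MDPs by the achievable error.

| Required error | Pure strategies suffice | Existence of a blind strategy |
|---|---|---|
| $o(1/n)$, or equivalently exponentially small | yes | PSPACE-complete |
| $O(1/n)$ | no | PSPACE-complete |
| $O(n^{-\gamma})$, for a fixed $0<\gamma<1$ | no | undecidable |
| $o(1)$ | no | undecidable |

The closest earlier result relating speed to decidability is due to Fijalkow [8]. It concerns the value 1 problem for finite words, and shows that the Markov monoid algorithm of [7] captures a syntactically defined class of "polynomial" sequences of words. We make no assumption on the form of the strategy, and we constrain the error at every step. We borrow the stabilization $E^\sharp$ of an idempotent relation from [7].

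Our main technical result is the second row of the table. We characterize error $O(1/n)$ by a finite witness that depends only on which probabilities are positive. To extract a witness from an arbitrary strategy, we rescale the vanishing probabilities and pass to a stationary limit, as in Furstenberg's correspondence principle [11]. The undecidability proof is shorter. It combines sampling with the reset-and-twin construction of [3] and an amplifier of Gimbert and Oualhadj [6].

## 2 Definitions

We write $\mathcal D(S)$ for the set of probability distributions over a finite set $S$, and $\mathsf{Supp}(d)$ for the support of $d$. Distributions are row vectors, functions on states are column vectors, and $\mathbf 1_p$ is the distribution concentrated on $p$. Relations are composed from left to right, and $SR$ is the image of a set $S$ under a relation $R$.

**Markov decision processes.** An MDP $M=\langle L,\mu_0,\Sigma,\delta\rangle$ has a finite set $L$ of states, an initial distribution $\mu_0$, a finite set $\Sigma$ of actions, and a transition function $\delta:L\times\Sigma\to\mathcal D(L)$. Let $P_a(s,s')=\delta(s,a)(s')$, and let $P_d=\sum_a d(a)P_a$ for $d\in\mathcal D(\Sigma)$. The least positive transition probability is denoted by $\nu$. In decision problems, the probabilities of $M$ are rational.

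**Strategies and outcome.** As in [1], a *blind strategy* is a sequence $\alpha=\alpha_0\alpha_1\cdots$ of distributions over $\Sigma$. It is *pure* if each $\alpha_n$ is concentrated on one action. All strategies in this paper are blind. The *outcome* of $\alpha$ is given by $X_0=\mu_0$ and $X_{n+1}=X_nP_{\alpha_n}$. Each $X_n$ is an average of the distributions that pure strategies produce at step $n$.

**Synchronizing objectives.** Let $\|X\|=\max_{\ell}X(\ell)$. The *error* of a strategy at step $n$ is $e_n=1-\|X_n\|$. The strategy is *strongly synchronizing* if $e_n\to0$.

**Words.** A *letter* is a nonempty set $B\subseteq\Sigma$, identified with the uniform distribution on $B$. A *word* is a finite sequence of letters. It is *pure* if its letters are single actions. For a word $u$, let $P_u$ be the product of the matrices of its letters, and let
$$R_u=\{(s,s')\mid P_u(s,s')>0\}.$$
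An *accessible cell* is a set $\mathsf{Supp}(\mu_0)R_w$ with $w$ a pure word.

A letter $B$ is *safe from $p$ to $p'$* if $P_B(p,p')=1$. A *loop at $p$* is a nonempty word $B_0\cdots B_{k-1}$ for which there are states $p=p_0,p_1,\dots,p_k=p$ such that each $B_i$ is safe from $p_i$ to $p_{i+1}$.

**Recurrent and transient states.** Suppose that $E=R_u$ is idempotent, that is, $EE=E$. A state $s$ is *$E$-recurrent* if $(s,s')\in E$ implies $(s',s)\in E$. Let
$$E^\sharp=\{(s,s')\in E\mid s'\text{ is $E$-recurrent}\}.$$
The recurrent classes of the Markov chain $P_u$ are cliques of $E$, hence aperiodic. The standard convergence theorem for finite Markov chains gives the following.

**Proposition 1.** *If $R_u$ is idempotent, then $P_u^k$ converges exponentially fast to a stochastic matrix whose support is $R_u^\sharp$.*

**Pumps and witnesses.** A pump is a loop whose first letter is occasionally replaced by a given action. The loop must bring back the mass that this action scatters.

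**Definition 1 (Pump).** A *pump at $p$* is a pair $(u,a)$, where $u=Bv$ is a loop at $p$ with first letter $B$ and $a$ is an action, such that $R_u$ is idempotent and the word $u'=av$ satisfies
$$\{p\}R_{u'}R_u^\sharp=\{p\}.$$

**Definition 2 (Scheme).** There are two kinds of *moves*, each with two associated relations $U$ and $V$.

- A letter $B$ that is safe from $p$ to $p'$ is a move from $p$ to $p'$, with $U=V=R_B$.
- A pump $(u,a)$ at $p$ is a move from $p$ to $p$, with $U=(R_u\cup R_{u'})^*$ and $V=R_u^\sharp R_{u'}R_u^\sharp$. The star denotes reflexive and transitive closure.

A *scheme* $\Theta$ from $p$ to $p'$ is a finite path of moves from $p$ to $p'$. Its relations $U_\Theta$ and $V_\Theta$ are the compositions of those of its moves (the identity for the empty scheme). It is *pure* if all its moves are single safe actions.

Intuitively, $U_\Theta$ bounds what can happen, and $V_\Theta$ lists transitions whose probability stays bounded away from $0$. The following three facts hold for moves, and hence for schemes from $p$ to $p'$:
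$$V_\Theta\subseteq U_\Theta,\qquad \{p\}V_\Theta=\{p'\},\qquad \{s\}V_\Theta\neq\emptyset\ \text{ for all }s\in L. \tag{1}$$

**Definition 3 (Witness).** A *witness* consists of a set $S\subseteq L$ that contains an accessible cell, a state $q\in S$, and a nonempty scheme $\Theta$ from $q$ to $q$, such that
$$SU_\Theta\subseteq S\qquad\text{and}\qquad S\times\{q\}\subseteq V_\Theta .$$
It is *pure* if $\Theta$ is pure.

## 3 Synchronizing Objectives for Fast Strategies

We characterize the MDPs that admit error $o(1/n)$ and those that admit error $O(1/n)$. We begin with an example where randomization is necessary.

**Example.** Let $L=\{1,2,3\}$, let $\Sigma=\{a,b\}$, and let $\mu_0$ be uniform on $\{1,3\}$. The successor of a state is uniformly distributed on the set given below.

| | $1$ | $2$ | $3$ |
|---|---|---|---|
| $a$ | $\{1\}$ | $\{1\}$ | $\{3\}$ |
| $b$ | $\{1,2\}$ | $\{1,2\}$ | $\{1,3\}$ |

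Consider a pure strategy. After each $b$, state $1$ has probability exactly $1/2$, so the error is $1/2$. If $b$ is played only $k$ times, then probability $2^{-k-1}$ stays in state $3$ forever, and the error converges to $2^{-k-1}$. Thus no pure strategy is strongly synchronizing.

Now let $\alpha_n(b)=2/(n+2)$. Then $X_{n+1}(3)=\frac{n+1}{n+2}X_n(3)$ and $X_{n+1}(2)\le\frac1{n+2}$. Hence
$$e_n\le X_n(2)+X_n(3)\le\frac{3}{2(n+1)}.$$
A witness is given by $S=L$, $q=1$, and the single pump $(a,b)$.

**Proposition 2.** *Pure blind strategies are not sufficient for the strongly synchronizing objective, even in MDPs where error $O(1/n)$ is achievable.*

The example contradicts the necessary condition in [1, Theorem 3]. The proof given there refers to the perfect-information case, where the most likely state and the other states can play different actions.

The next lemma turns schemes into pieces of strategies.

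**Lemma 1.** *Let $\Theta$ be a nonempty scheme from $p$ to $p'$. There are constants $K,c>0$ such that, for all large $m$, some nonempty sequence $\Theta[m]$ of at most $Km$ distributions over $\Sigma$ has the following properties.*

1. *Starting from $p$, after every prefix of $\Theta[m]$ some state has probability at least $1-K/m$. At the end, $p'$ has probability at least $1-K/m$.*
2. *The transition matrix of $\Theta[m]$ vanishes outside $U_\Theta$, and its entries on $V_\Theta$ are at least $c$.*

**Proof.** The statement is preserved by concatenation, by adding the constants $K$ and multiplying the constants $c$. It is trivial for a safe letter. For a pump $(u,a)$ with $u=Bv$, play $m$ rounds, each consisting of the distribution $(1-\frac1m)B+\frac1m a$ followed by $v$. The matrix of one round is
$$A=(1-\tfrac1m)P_u+\tfrac1mP_{u'}.$$

Clearly $A^m$ vanishes outside $U$. In its expansion, keep the terms $P_u^iP_{u'}P_u^j$ with $i,j\ge m/4$. Their total weight tends to $\frac12\exp(-1)$. They converge uniformly to $\Pi P_{u'}\Pi$, where $\Pi=\lim_kP_u^k$. By Proposition 1, this matrix has support $V$. This proves 2.

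For 1, let $x_k=\mathbf 1_pA^k$, and let $y_k$ be the $\ell_1$-norm of $x_k-\mathbf 1_p$. Since $\mathbf 1_pP_u=\mathbf 1_p$, telescoping gives
$$x_k-\mathbf 1_p=\frac1m\sum_{i<k}x_i(P_{u'}-P_u)P_u^{k-1-i}.$$
By Definition 1 and Proposition 1, the vectors $\mathbf 1_p(P_{u'}-P_u)P_u^j$ tend to $0$ exponentially fast. Let $K_0$ be the sum of their $\ell_1$-norms. Writing $x_i=\mathbf 1_p+(x_i-\mathbf 1_p)$, we obtain
$$y_k\le\frac{K_0}m+\frac2m\sum_{i<k}y_i .$$
By induction, $y_k\le\frac{K_0}m(1+\frac2m)^k\le 8K_0/m$ for $k\le m$. Within a round, the mass that starts in $p$ follows the safe path of $u$ with probability at least $1-1/m$. This proves 1. $\Box$

**Trapped states.** For the converse direction, fix a strongly synchronizing strategy $\alpha$. Let $S_n=\mathsf{Supp}(X_n)$, and let the *peak* $q_n$ be a most likely state of $X_n$. An action $a$ is *safe at step $n$* if $P_a(q_n,q_{n+1})=1$, and *risky* otherwise. Let $\rho_n$ be the probability that $\alpha_n$ assigns to risky actions.

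A risky action sends $q_n$ to a state other than $q_{n+1}$ with probability at least $\nu$. As in the proof of [1, Theorem 1], this bounds the error from below:
$$e_{n+1}\ge\nu\rho_n(1-e_n). \tag{2}$$
In particular, $\rho_n\to0$. Let $\mathcal F$ be the set of pairs that occur infinitely often in the sequence $(S_n,q_n)$. Fix $n_0\ge1$ such that $e_n\le\frac12$, $\rho_n\le\frac12$ and $(S_n,q_n)\in\mathcal F$ for all $n\ge n_0$.

Let $\mathcal C$ be either the class of all schemes or the class of pure schemes. For two pairs in $\mathcal F$, a scheme $\Theta\in\mathcal C$ *leads* from $(S,q)$ to $(S',q')$ if it goes from $q$ to $q'$ and $SU_\Theta\subseteq S'$.

A state $s\in S$ is *trapped* in $(S,q)$ if no $\Theta\in\mathcal C$ leads from $(S,q)$ to a pair $(S',q')\in\mathcal F$ with $(s,q')\in V_\Theta$. Let $Z(S,q)$ be the set of trapped states, and let $Z_n=Z(S_n,q_n)$. The empty scheme shows that $q\notin Z(S,q)$.

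**Lemma 2.**

1. *If $\Theta\in\mathcal C$ leads from $(S,q)$ to $(S',q')$, then $Z(S,q)V_\Theta\subseteq Z(S',q')$. In particular, $Z_nR_a\subseteq Z_{n+1}$ if $n\ge n_0$, $a$ is safe at step $n$, and $\alpha_n(a)>0$.*
2. *If no witness has its scheme in $\mathcal C$, then $Z(S,q)\neq\emptyset$ for all $(S,q)\in\mathcal F$.*

**Proof.** Let $s\in Z(S,q)$ and $(s,s')\in V_\Theta$. Then $s'\in S'$ by (1). If a scheme $\Theta'$ showed that $s'$ is not trapped, then $\Theta\Theta'$ would show the same for $s$. Moreover, a safe action with $\alpha_n(a)>0$ leads from $(S_n,q_n)$ to $(S_{n+1},q_{n+1})$. This proves 1.

Such an action exists at every step $n\ge n_0$. Hence each pair of $\mathcal F$ leads to each pair of $\mathcal F$ by a nonempty pure scheme. By part 1 and (1), the sets $Z(S,q)$ are either all empty or all nonempty.

Suppose that they are all empty, and fix $(S,q)\in\mathcal F$. For each $s\in S$, take a scheme showing that $s$ is not trapped, and append a nonempty scheme leading back to $(S,q)$. The result $\Theta_s$ leads from $(S,q)$ to itself, and $(s,q)\in V_{\Theta_s}$.

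We now build a scheme $\Theta$, starting from the empty one and treating the states of $S$ in turn. To treat $s$, choose $s'$ with $(s,s')\in V_\Theta$, note that $s'\in S$, and append $\Theta_{s'}$. The states already treated remain related to $q$, because $(q,q)\in V_{\Theta_{s'}}$. At the end, $SU_\Theta\subseteq S$ and $S\times\{q\}\subseteq V_\Theta$. Since $S$ is the support of some $X_n$, it contains an accessible cell. We have obtained a witness with scheme in $\mathcal C$. $\Box$

The equivalence of (a), (b) and (c) below is essentially the pure case of the characterizations in [1, 2]. Condition (d) and the lower bound show that there is a gap between exponential convergence and the rate $1/n$.

**Theorem 1.** *For an MDP $M$, the following are equivalent.*

- *(a) Some pure blind strategy is strongly synchronizing.*
- *(b) $M$ has a pure witness.*
- *(c) Some ultimately periodic pure blind strategy has exponentially small error.*
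- *(d) Some blind strategy has error $o(1/n)$.*

*If these conditions fail, then every strongly synchronizing blind strategy satisfies*
$$\liminf_{n\to\infty}\frac{e_0+\dots+e_n}{\ln n}\ge\nu .$$

**Proof.** *Sufficient condition.* Let $(S,q,\Theta)$ be a pure witness. Play a pure word that brings the support into $S$, and then repeat $\Theta$ forever. The mass in $q$ follows a safe path back to $q$, and each repetition adds to it at least a fixed fraction of the remaining mass. Thus (b) implies (c), which implies (a) and (d).

*Necessary condition.* Suppose that there is no pure witness, and let $\alpha$ be strongly synchronizing. Apply Lemma 2 to the class of pure schemes. For $n\ge n_0$,
$$0<X_n(Z_n)\le e_n\qquad\text{and}\qquad X_{n+1}(Z_{n+1})\ge(1-\rho_n)X_n(Z_n).$$
If $\alpha$ were pure, then $\rho_n=0$ for $n\ge n_0$, and the error would not vanish. So (a) fails.

Let $T_n=e_0+\dots+e_n$ and $c>1/\nu$. By (2), we have $1-\rho_n\ge\exp(-ce_{n+1})$ for large $n$. Hence $e_n\ge\kappa\exp(-cT_n)$ for some $\kappa>0$ and all large $n$. Therefore, for large $n$,
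$$\exp(cT_n)-\exp(cT_{n-1})=\exp(cT_n)\bigl(1-\exp(-ce_n)\bigr)\ge\tfrac12ce_n\exp(cT_n)\ge\tfrac12c\kappa .$$
Summing gives $T_n\ge(\ln n)/c-O(1)$. This proves the lower bound, and shows that (d) fails. $\Box$

**Theorem 2.** *An MDP has a blind strategy with error $O(1/n)$ if and only if it has a witness.*

**Proof.** *Sufficient condition.* Let $(S,q,\Theta)$ be a witness, and let $K,c$ be given by Lemma 1. First play a pure word that brings the support into $S$. Playing $\Theta[m]$ keeps the support in $S$. If the mass outside $q$ is $x$ before $\Theta[m]$, then the error is at most $x+K/m$ throughout, and the mass outside $q$ is at most $(1-c)x+K/m$ afterwards.

Choose $j\ge1$ with $(1-c)^j\le\frac14$. For $k=k_0,k_0+1,\dots$, with $k_0$ large, let stage $k$ consist of $j$ copies of $\Theta[2^k]$. The mass $x_k$ outside $q$ at the start of stage $k$ satisfies
$$x_{k+1}\le x_k/4+jK2^{-k}.$$
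Thus $x_k=O(2^{-k})$, and the error is $O(2^{-k})$ throughout stage $k$. This stage ends within $O(2^k)$ steps of the start of the play, so $e_n=O(1/n)$.

*Necessary condition.* Suppose that $\alpha$ has error $O(1/n)$ and that there is no witness. We use Lemma 2 with the class of all schemes, so every set $Z(S,q)$ is nonempty. By (2), there is a constant $C$ such that $e_n\le C/n$ and $\rho_n\le C/n$ for $n\ge n_0$.

The idea is that trapped mass must escape at a rate of order $1/n$, which is also the largest risk allowed in one step. Escapes must therefore take place at a positive fraction of the steps. This is enough regularity to find a pump that frees a trapped state, which contradicts Lemma 2.

**Step 1: measuring the escapes.** Mass that leaves $Z_n$ may fall back into a later set $Z_k$, and we must not count it as freed. For $n\ge n_0$, start from $s$ at step $n$ and follow $\alpha$. Let $\varphi_n(s)$ be the probability of being in $Z_k$ at some step $k\ge n$ while having drawn only safe actions at steps $n,\dots,k-1$.

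Let $\beta_n$ be $\alpha_n$ conditioned on the safe actions, and let $G_n=P_{\beta_n}$. Then
$$\varphi_n=1\text{ on }Z_n,\qquad \varphi_n=(1-\rho_n)G_n\varphi_{n+1}\text{ outside }Z_n,\qquad\varphi_n(q_n)=0 .$$
Hence the number $z_n=X_n\varphi_n$ satisfies $0<X_n(Z_n)\le z_n\le e_n$.

We have $z_{n+1}=X_nP_{\alpha_n}\varphi_{n+1}$. Outside $Z_n$, the vector $P_{\alpha_n}\varphi_{n+1}$ is at least $\varphi_n$. From $Z_n$, the safe actions played by $\alpha_n$ lead into $Z_{n+1}$. Therefore
$$z_n-z_{n+1}\le\lambda_n:=\sum_{s\in Z_n}\ \sum_{a\text{ risky}}X_n(s)\,\alpha_n(a)\,\bigl(1-(P_a\varphi_{n+1})(s)\bigr)\le\rho_nz_n. \tag{3}$$

There are infinitely many $N\ge n_0$ with $z_{2N}\le\frac23z_N$. Otherwise $z_{2^jN}\ge(2/3)^jz_N$ for some $N$ and all $j$, contradicting $z_n\le C/n$. For each such $N$, (3) gives
$$\sum_{N\le n<2N}\lambda_n\ge\frac{z_N}3,\qquad\text{and}\qquad z_n\le\exp(2C)\,z_N\quad(N\le n\le2N). \tag{4}$$
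For the second bound, we use $z_N\ge z_{2N}\ge z_n\prod_{k=n}^{2N-1}(1-\rho_k)\ge z_n\exp(-2C)$.

**Step 2: a stationary limit.** For each such $N$, and for $N\le n\le2N$, define three rescaled vectors.

- The *risk rates* are $r_n(a)=N\alpha_n(a)$ for risky $a$, and $r_n(a)=0$ for safe $a$.
- The *trapped mass* is $Y_n(s)=X_n(s)/z_N$ for $s\in Z_n$, and $Y_n(s)=0$ otherwise.
- The *mass off the peak* is $W_n(s)=NX_n(s)$ for $s\ne q_n$, and $W_n(q_n)=0$.

By (4) and the choice of $C$, these vectors are bounded independently of $N$. So the tuples
$$\omega_n=\bigl((S_n,q_n),\beta_n,\varphi_n,r_n,Y_n,W_n\bigr)$$
lie in a fixed compact metric space $\Omega$, whose first factor is the finite set $\mathcal F$.

Choose $\tau$ uniformly in $\{N,\dots,2N-1\}$, and consider the random sequence $(\omega_{\min(\tau+t,\,2N)})_{t\ge0}$. Its law and the law of its shift are at total variation distance at most $1/N$. Since $\Omega^{\mathbb N}$ is compact, these laws converge weakly along a subsequence of values of $N$, and the limit is shift-invariant.

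From now on, $S_t,q_t,\beta_t,\varphi_t,r_t,Y_t,W_t$ denote the components of this stationary limit process. We again put $Z_t=Z(S_t,q_t)$ and $G_t=P_{\beta_t}$. Almost surely, the following hold for all $t\ge0$.

- **(P1)** If $\beta_t(a)>0$, then $P_a(q_t,q_{t+1})=1$. If $\beta_t(a)+r_t(a)>0$, then $S_tR_a\subseteq S_{t+1}$.
- **(P2)** $\varphi_t=1$ on $Z_t$, and $\varphi_t=G_t\varphi_{t+1}$ outside $Z_t$.
- **(P3)** $Y_t$ vanishes outside $Z_t$, and $Y_{t+1}\ge Y_tG_t$.
- **(P4)** For $s\ne q_{t+1}$, we have $W_{t+1}(s)\ge(W_tG_t)(s)+\sum_ar_t(a)P_a(q_t,s)$.

Indeed, since $\mathcal F$ is discrete, each property is a finite system of equalities and non-strict inequalities between continuous functions of two consecutive tuples. For instance, the first one reads $\beta_t(a)(1-P_a(q_t,q_{t+1}))=0$. Before the limit, they hold for $N\le n<2N$ up to an additive error $O(1/N)$, which comes from omitting the factors $1-\rho_n$ and $1-e_n$. Here (P3) and (P4) follow from $X_{n+1}=X_nP_{\alpha_n}$, using Lemma 2 for (P3). Finally, the exceptional event $\tau+t\ge2N$ has probability at most $t/N$.

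The first bound of (4) concerns the expectation of a continuous function, so it also passes to the limit:
$$\mathbb E\Bigl[\sum_{s,a}Y_0(s)\,r_0(a)\,\bigl(1-(P_a\varphi_1)(s)\bigr)\Bigr]\ge\frac13. \tag{5}$$
By stationarity, the total masses of $Y_t$ and $Y_{t+1}$ have the same expectation. Hence (P3) improves to $Y_{t+1}=Y_tG_t$ almost surely.

**Step 3: consequences of stationarity.** Each realization of the process defines a time-dependent Markov chain with matrices $G_0,G_1,\dots$, which we call the *safe chain*. By (P1), once this chain meets the peak it follows the peak forever. For $t\le k$, write $(t,s)\to(k,s')$ if $(G_t\cdots G_{k-1})(s,s')>0$, and let $D_k(t,s)$ be the set of all such $s'$.

The following three claims hold almost surely, for all $t$. The auxiliary functions $f_t,h_t,\psi_t$ in their proofs are fixed bounded measurable functions of the process from time $t$ on, so stationarity applies to them.

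*Claim 1 (scattered mass returns). If $r_t(a)>0$ and $P_a(q_t,s)>0$, then the safe chain started from $(t+1,s)$ meets the peak with probability $1$.*

Let $f_t(s)$ be the probability that the safe chain started from $(t,s)$ never meets the peak. Then $f_t=G_tf_{t+1}$ and $f_t(q_t)=0$. Multiplying (P4) by $f_{t+1}(s)$ and summing over $s$ gives
$$W_{t+1}f_{t+1}\ge W_tf_t+\sum_ar_t(a)\,(P_af_{t+1})(q_t).$$
The terms $W_{t+1}f_{t+1}$ and $W_tf_t$ have the same expectation. The last sum is nonnegative, so it vanishes almost surely.

*Claim 2 (trapped mass does not split permanently). If $Y_t(s)>0$ and $(t,s)\to(t',s')$, then $Y_k\bigl(D_k(t,s)\setminus D_k(t',s')\bigr)\to0$ as $k\to\infty$.*

The sequence $Y_k(D_k(t,s))$ is bounded and nondecreasing in $k$. Let $h_t(s)$ be its limit. If $G_t(s,s')>0$, then $h_{t+1}(s')\le h_t(s)$. Thus
$$Y_th_t-Y_{t+1}h_{t+1}=\sum_{s,s'}Y_t(s)\,G_t(s,s')\,\bigl(h_t(s)-h_{t+1}(s')\bigr)$$
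is a sum of nonnegative terms. Its expectation is $0$, so almost surely every term vanishes.

Along a path of the safe chain that starts with positive $Y$-mass, the $Y$-mass stays positive, and therefore $h$ is constant. So $h_{t'}(s')=h_t(s)$. The claim follows because $D_k(t',s')\subseteq D_k(t,s)$.

*Claim 3 (an escape can be completed in finite time). If $\varphi_t(s)<1$, then $(t,s)\to(t',s')$ for some $(t',s')$ such that $D_k(t',s')\cap Z_k=\emptyset$ for all $k\ge t'$.*

Let $\psi_t(s)$ be the probability that the safe chain started from $(t,s)$ is in $Z_k$ at some time $k\ge t$. Hitting probabilities are the least nonnegative solution of the equations (P2), so $\psi_t(s)\le\varphi_t(s)<1$. With positive probability, the safe chain $(\xi_k)$ started from $(t,s)$ therefore avoids all the sets $Z_k$. By Lévy's zero-one law, $\psi_k(\xi_k)\to0$ almost surely on that event.

Let $y_k$ be the least positive value of $\psi_k$, which exists because $Z_k\ne\emptyset$. The sequence $(y_k)$ is positive and stationary, so $\limsup_ky_k>0$ almost surely by Poincaré's recurrence theorem. Along a path with $\psi_k(\xi_k)\to0$, we thus have $\psi_k(\xi_k)<y_k$ for some $k$. Then $\psi_k(\xi_k)=0$, which proves the claim.

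**Step 4: extracting a pump.** By (5), there are a state $\ell$, an action $a$ and a number $\eta>0$ such that the event
$$Y_t(\ell)\ge\eta,\qquad r_t(a)>0,\qquad(P_a\varphi_{t+1})(\ell)<1 \tag{6}$$
has positive probability for $t=0$. By Poincaré recurrence, with positive probability it occurs for infinitely many $t$. Fix a realization in which this happens and all the almost-sure statements above hold.

Let $B_t=\mathsf{Supp}(\beta_t)$ and $H_t=\{s\mid f_t(s)=0\}$. Since $f_t=G_tf_{t+1}$, we have $H_tR_{B_t}\subseteq H_{t+1}$.

By the pigeonhole principle and the infinite Ramsey theorem, there are times $t_0<t_1<\cdots$ satisfying (6), a triple $(S,q,H)$ and a relation $E$ such that, for all $i<j$,
$$(S_{t_i},q_{t_i},H_{t_i})=(S,q,H)\qquad\text{and}\qquad R_{B_{t_i}\cdots B_{t_j-1}}=E .$$
Thus $(t_i,s)\to(t_j,s')$ holds exactly when $(s,s')\in E$. The relation $E$ is idempotent, and $\{q\}E=\{q\}$. We establish three more facts.

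*(i) $HE^\sharp=\{q\}$.* We have $q\in H$ and $HE\subseteq H$. From $(t_0,s)$ with $s\in H$, the safe chain can meet the peak and then follows it, so $(s,q)\in E$. If $s$ is also $E$-recurrent, then $(q,s)\in E$, and hence $s=q$.

*(ii) $(\ell,\ell)\in E^\sharp$.* All the vectors $Y_t$ have the same total mass $y\ge\eta$. Start the safe chain at time $0$ with distribution $Y_0/y$. For each $i$, it is in $\ell$ at time $t_i$ with probability at least $\eta/y$. Two of these infinitely many events must intersect with positive probability, so $(\ell,\ell)\in E$.

Now let $(\ell,s)\in E$, so that $(t_0,\ell)\to(t_1,s)$. For every $j\ge1$, the state $\ell$ belongs to $D_{t_j}(t_0,\ell)$ and has $Y_{t_j}$-mass at least $\eta$. By Claim 2, it belongs to $D_{t_j}(t_1,s)$ for large $j$. So $(s,\ell)\in E$, and $\ell$ is $E$-recurrent.

*(iii) For some $j\ge1$ and some state $s^*$, the word $u'=aB_{t_0+1}\cdots B_{t_j-1}$ satisfies $(\ell,s^*)\in R_{u'}$, and $\{s^*\}E\cap Z(S,q)=\emptyset$.* By (6), there is a state $s$ with $P_a(\ell,s)>0$ and $\varphi_{t_0+1}(s)<1$. Apply Claim 3 to $(t_0+1,s)$, and extend the resulting path up to some time $t_j$. Let $s^*$ be its last state. No state of $Z_{t_{j+1}}=Z(S,q)$ is reachable at time $t_{j+1}$ from $(t_j,s^*)$, as required.

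Let $u=B_{t_0}\cdots B_{t_j-1}$, with $j$ as in (iii). By (P1), $u$ is a loop at $q$, and $R_u=E$. By Claim 1, we have $\{q\}R_a\subseteq H_{t_0+1}$, so $\{q\}R_{u'}\subseteq H$. Together with (i), this shows that $(u,a)$ is a pump at $q$.

By (P1), both $SR_u$ and $SR_{u'}$ are contained in $S$. So the pump leads from $(S,q)\in\mathcal F$ to itself. By (ii) and (iii), its relation $V=E^\sharp R_{u'}E^\sharp$ relates $\ell$ to a state outside $Z(S,q)$. But $\ell\in Z(S,q)$ by (6) and (P3). This contradicts Lemma 2. $\Box$

**Corollary 1.** *Whether some blind strategy has error $O(1/n)$ depends only on the supports of $\mu_0$ and of the distributions $\delta(s,a)$. The same holds for error $o(1/n)$.*

## 4 Synchronizing Objectives for Slow Strategies

We show that decidability is lost at every exponent below $1$. The strategy in the reduction repeatedly takes a small sample of the population and runs a probabilistic automaton on it, while the rest of the population waits.

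A *probabilistic automaton* $\mathcal A$ is an MDP with a set of accepting states. For a pure word $w$, let $\mathcal A(w)$ be the probability of being in an accepting state after $w$, and let $\mathrm{val}(\mathcal A)=\sup_w\mathcal A(w)$. It is undecidable whether $\mathrm{val}(\mathcal A)>\frac12$ [9, 6].

The next construction is a version of the one in [6], which builds on [12]. We include the proof because we need the lengths of the words.

**Lemma 3.** *From a probabilistic automaton $\mathcal A$, one can construct a probabilistic automaton $\mathcal A'$ with the following properties.*

1. *If $\mathrm{val}(\mathcal A)\le\frac12$, then $\mathrm{val}(\mathcal A')\le\frac12$.*
2. *Suppose that $\mathcal A(v)\ge x$ for some word $v$, where $\frac12<x<1$. Then for every $k\ge1$, some word $w$ of length $O(k^22^{\theta(x)k})$ satisfies $\mathcal A'(w)\ge1-2^{-k}$, where*
$$\theta(x)=\frac{\ln(1/x)}{\ln(x/(1-x))}.$$

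**Proof.** The automaton $\mathcal A'$ consists of a positive and a negative copy of $\mathcal A$, an initial state $\mathsf{idle}$, and two absorbing states $\mathsf{win}$ and $\mathsf{lose}$. Only $\mathsf{win}$ is accepting. A copy is always started or restarted with the initial distribution of $\mathcal A$. The actions of $\mathcal A$ act inside each copy and fix $\mathsf{idle}$. There are two new actions.

- The action $\mathsf{test}$ restarts the positive copy from its accepting states, and restarts the negative copy from its non-accepting states. It sends all other states of the copies to $\mathsf{idle}$, and fixes $\mathsf{idle}$.
- The action $\mathsf{draw}$ sends the positive copy to $\mathsf{win}$ and the negative copy to $\mathsf{lose}$. From $\mathsf{idle}$, it starts each copy with probability $\frac12$.

Just after a $\mathsf{draw}$, the two copies hold the same mass $y$. Suppose that the word read before the next $\mathsf{draw}$ is $v_1\,\mathsf{test}\cdots v_j\,\mathsf{test}\,v_{j+1}$, where the $v_i$ are words of $\mathcal A$. Then $\mathsf{win}$ receives $y\prod_{i\le j}\mathcal A(v_i)$, and $\mathsf{lose}$ receives $y\prod_{i\le j}(1-\mathcal A(v_i))$. If $\mathrm{val}(\mathcal A)\le\frac12$, then $\mathsf{win}$ never holds more mass than $\mathsf{lose}$. This proves 1.

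For 2, take $w=(\mathsf{draw}\,(v\,\mathsf{test})^j)^m\,\mathsf{draw}$. After $w$, the mass in $\mathsf{lose}$ is at most $((1-x)/x)^j$. The mass outside $\{\mathsf{win},\mathsf{lose}\}$ is at most $(1-x^j/2)^m$. Both are at most $2^{-k-1}$ for
$$j=\Bigl\lceil\frac{k+1}{\log_2(x/(1-x))}\Bigr\rceil,\qquad m=\lceil2(k+1)x^{-j}\rceil .$$
The length of $w$ is $O(jm)=O(k^22^{\theta(x)k})$. $\Box$

**Theorem 3.** *From a probabilistic automaton $\mathcal A$, one can construct an MDP with two actions that has the following properties.*

1. *If $\mathrm{val}(\mathcal A)>\frac12$, then some blind strategy has error $O(n^{-\gamma})$ for every $\gamma<1$.*
2. *If $\mathrm{val}(\mathcal A)\le\frac12$, then every blind strategy has error at least $\frac12$ at every step.*

**Proof.** Let $\mathcal B=(\mathcal A')'$, with state set $Q$. If $\mathrm{val}(\mathcal A)\le\frac12$, then $\mathrm{val}(\mathcal B)\le\frac12$.

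Otherwise $\mathrm{val}(\mathcal A')=1$, so part 2 of Lemma 3 applies to $\mathcal A'$ with $x$ arbitrarily close to $1$. In this case, let $w_k$ be a shortest word with $\mathcal B(w_k)\ge1-2^{-k}$. Since $\theta(x)\to0$ as $x\to1$,
$$|w_k|=O(2^{\theta k})\qquad\text{for every }\theta>0. \tag{7}$$

Add to $\mathcal B$ two states $\top$ and $\bot$, both fixed by the actions of $\mathcal B$, and make $\bot$ the initial state. Add two actions.

- The action $\mathsf{end}$ sends the accepting states of $Q$ to $\top$ and the other states of $Q$ to $\bot$. It fixes $\top$ and $\bot$.
- The action $\mathsf{reset}$ sends every state to the initial distribution of $\mathcal B$.

Finally, replace each state other than $\top$ by two twins. The twins behave alike, and share all incoming and initial probability equally. We keep the name of a state for its pair of twins. This is the construction of [3], except that the mass in $\top$ now stays there until it is reset. We analyze this MDP first, and then reduce its alphabet.

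*Sufficient condition.* Suppose that $\mathrm{val}(\mathcal A)>\frac12$. For $k\ge1$ and $\varepsilon=2^{-k}$, stage $k$ of the strategy consists of $2^{k+1}$ rounds. In each round, the player first plays $\mathsf{reset}$ with probability $\varepsilon$ and $\mathsf{end}$ with probability $1-\varepsilon$, and then plays $w_k\,\mathsf{end}$.

Between rounds, all the mass is in $\top$ and $\bot$. If $\bot$ has mass $x$ before a round, then the error is at most $x+\varepsilon$ during that round. Afterwards, the mass $x'$ of $\bot$ satisfies $x'\le(1-\varepsilon)x+\varepsilon^2$, that is,
$$x'-\varepsilon\le(1-\varepsilon)(x-\varepsilon).$$

Suppose that $x\le4\varepsilon$ at the start of stage $k$, as is the case for $k=1$. This bound then holds before every round of the stage. At the end of the stage,
$$x\le\varepsilon+3\varepsilon(1-\varepsilon)^{2/\varepsilon}\le2\varepsilon,$$
which is the bound required for stage $k+1$.

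Thus the error is at most $5\cdot2^{-k}$ during stage $k$. By (7), this stage ends by step $O(2^{(1+\theta)k})$ for every $\theta>0$. Hence $e_n=O(n^{-1/(1+\theta)})$ for every $\theta>0$.

*Necessary condition.* Suppose that $\mathrm{val}(\mathcal A)\le\frac12$. After a pure word, the mass of $\top$ is either $0$ or $\mathcal B(w)$, where $w$ is the factor between the last $\mathsf{reset}$ and the first $\mathsf{end}$ after it. So this mass is at most $\frac12$. Every other state has a twin with the same mass, and hence also has mass at most $\frac12$. By averaging, $\|X_n\|\le\frac12$ for every blind strategy and every $n$.

*Two actions.* Fix a length $d$ and a map from $\{0,1\}^d$ onto the actions, such that $\mathsf{reset}$ and $\mathsf{end}$ have codes that differ only in the last bit. The new MDP stores up to $d-1$ bits in its state. On the $d$-th bit, it applies the encoded action and empties the buffer.

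Under a pure word the buffer is deterministic, so every state still has mass at most $\frac12$ when $\mathrm{val}(\mathcal A)\le\frac12$. Averaging gives 2. The strategy for 1 needs to randomize only the last bit of a code. Its buffer is therefore also deterministic, and its errors are those above, slowed down by the factor $d$. $\Box$

Combining the three theorems gives the decidability frontier.

**Theorem 4.** *Fix $\gamma>0$. Deciding whether an MDP has a randomized blind strategy with error $O(n^{-\gamma})$ is PSPACE-complete if $\gamma\ge1$, and undecidable if $\gamma<1$. The problem for error $o(1/n)$ is PSPACE-complete. The existence of a strongly synchronizing randomized blind strategy is undecidable. The undecidability results already hold with two actions.*

**Proof.** The undecidability results follow from Theorem 3.

For $\gamma=1$ we must decide whether there is a witness, by Theorem 2. For $\gamma>1$, and for error $o(1/n)$, we must decide whether there is a pure witness, by Theorem 1.

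A nondeterministic algorithm guesses $S$ and $q$, and then guesses, one action at a time, a word that brings the support into $S$. It next guesses the scheme one move at a time, storing only the current state and the relations $U$ and $V$. It guesses a pump one letter at a time, storing only $R_u$, $R_{u'}$ and the current state on the safe path. The conditions of Definitions 1 and 3 can be checked on these data. The algorithm uses polynomial space, so the problems are in PSPACE by Savitch's theorem.

For hardness, we use the following PSPACE-complete problem [13, 14]: given a complete deterministic automaton and a nonempty set $I$ of states, decide whether some word sends all of $I$ to one state. View the automaton as an MDP with $\mu_0$ uniform on $I$. If such a word exists, then some pure strategy eventually has error $0$. Otherwise, after every pure word each state has mass at most $1-1/|I|$. By averaging, $e_n\ge1/|I|$ for every blind strategy and every $n$. $\Box$

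We have shown that randomization helps a blind player to synchronize, and we have determined the exponents for which a polynomial error bound is decidable. We leave open the rates between $1/n$ and every $n^{-\gamma}$ with $\gamma<1$, such as $(\log n)/n$. One may also let the player correlate the random choices made at different steps. Theorem 3 still holds in that model, because its second part only uses averaging over pure words. Our proofs of Theorems 1 and 2 rely on independence, and we do not know where the frontier lies for correlated strategies.

## References

[1] L. Doyen, T. Massart, M. Shirmohammadi. Synchronizing objectives for Markov decision processes. *iWIGP 2011*, EPTCS 50, 61–75. arXiv:1102.4121.

[2] L. Doyen, T. Massart, M. Shirmohammadi. Infinite synchronizing words for probabilistic automata. *MFCS 2011*, LNCS 6907, 278–289.

[3] L. Doyen, T. Massart, M. Shirmohammadi. Infinite synchronizing words for probabilistic automata (Erratum). arXiv:1206.0995, 2012.

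[4] L. Doyen, T. Massart, M. Shirmohammadi. The complexity of synchronizing Markov decision processes. *Journal of Computer and System Sciences* 100, 2019. arXiv:1604.01942.

[5] K. Chatterjee, L. Doyen, H. Gimbert, T. A. Henzinger. Randomness for free. *Information and Computation* 245, 2015. arXiv:1006.0673.

[6] H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. *ICALP 2010*, LNCS 6199, 527–538.

[7] N. Fijalkow, H. Gimbert, E. Kelmendi, Y. Oualhadj. Deciding the value 1 problem for probabilistic leaktight automata. *Logical Methods in Computer Science* 11(2:12), 2015.

[8] N. Fijalkow. Profinite techniques for probabilistic automata and the Markov monoid algorithm. *Theoretical Computer Science* 680, 2017. arXiv:1501.02997.

[9] A. Paz. *Introduction to Probabilistic Automata*. Academic Press, 1971.

[10] B. Hajek. Cooling schedules for optimal annealing. *Mathematics of Operations Research* 13(2), 1988.

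[11] H. Furstenberg. *Recurrence in Ergodic Theory and Combinatorial Number Theory*. Princeton University Press, 1981.

[12] C. Baier, N. Bertrand, M. Größer. On decision problems for probabilistic Büchi automata. *FoSSaCS 2008*, LNCS 4962.

[13] I. K. Rystsov. Polynomial complete problems in automata theory. *Information Processing Letters* 16(3), 1983.

[14] S. Sandberg. Homing and synchronizing sequences. In *Model-Based Testing of Reactive Systems*, LNCS 3472, 2005.
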